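\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\HS}{{\rm HS}}
\newcommand{\D}{{\cal D}}

\begin{document}

\title{Learning Boolean Halfspaces with Small Weights\\ from Membership Queries and Few Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning a Boolean halfspace with weights in $\{0,1,\ldots,t\}$ takes $n^{\Theta(t)}$ membership queries \cite{AAB99,AAB14}. We ask how far this bound can be improved if the learner may also ask a few equivalence queries.

We show that with one equivalence query the bound is still $n^{\Theta(t)}$. With two it drops to $n^{\Theta(\sqrt t)}$, and it stays there for every larger constant. Even with $t^{1-\epsilon}$ equivalence queries, $n^{t^{\Omega(\epsilon^2)}}$ membership queries are necessary. The least number of equivalence queries that makes the number of membership queries polynomial lies between $t\cdot 2^{-O(\sqrt{\log t})}$ and $2t+1$. The lower bounds hold for randomized algorithms and arbitrary hypotheses.
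\end{abstract}

\section{Introduction}
Let $\HS_t$ be the class of functions $f=[w_1x_1+\cdots+w_nx_n\ge u]$ on $\{0,1\}^n$ with an integer threshold $u$ and weights $w_i\in\{0,1,\ldots,t\}$. We study exact learning of an unknown $f\in\HS_t$ in Angluin's model \cite{A88}. A {\it membership query} asks for the value of $f$ at an assignment. An {\it equivalence query} presents a Boolean function $h$. The teacher either confirms that $h\equiv f$ or returns a {\it counterexample} of its choice, an assignment on which $h$ and $f$ differ. At the end the learner outputs a function equivalent to $f$. The output is not counted as a query.

The two kinds of queries have very different costs. If the variables are objects and $f$ is a scale that only reports overload, a membership query is one weighing. A counterexample is a failure of a rule that has already been put to use. One would like to pay for a small number of failures with as few weighings as possible.

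Both ends of this trade-off are understood. With no equivalence queries, Abboud et al.\ \cite{AAB99} proved a lower bound of $\Omega(n^t)$, and Abasi, Abdi and Bshouty \cite{AAB14} gave an algorithm with $n^{O(t)}$ membership queries. With no membership queries, the halving algorithm \cite{L88} uses $O(n\log (t+1))$ equivalence queries, and Maass and Tur\'an \cite{MT94} learn every halfspace in polynomial time. As far as we know, these results are all that was known for $\HS_t$. In particular they leave open whether a single counterexample makes the class polynomially learnable.

We prove the following bounds. Here $n\ge t^2$, and $t$ is sufficiently large.
\begin{center}
\begin{tabular}{l|l|l}
Equivalence queries & Membership queries & Reference\\ \hline
$0$ & $n^{\Theta(t)}$ & \cite{AAB99,AAB14}\\
$1$ & $n^{\Theta(t)}$ & Theorem~\ref{lower}, \cite{AAB14}\\
any constant $\ge 2$ & $n^{\Theta(\sqrt t)}$ & Theorems~\ref{lower} and~\ref{two}\\
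$t^{o(1)}$ & at least $n^{t^{1/2-o(1)}}$ & Theorem~\ref{lower}\\
$t^{1-\epsilon}$ & at least $n^{t^{\Omega(\epsilon^2)}}$ & Theorem~\ref{lower}\\
$2t+1$ & ${\rm poly}(n,t)$ & Theorem~\ref{linear}
\end{tabular}
\end{center}
So the first counterexample does not change the order of the exponent, the second takes its square root, and a constant number of further ones has no effect on its order. We also show that $t\cdot 2^{-O(\sqrt{\log t})}$ equivalence queries are needed to reach any fixed polynomial in $n$. We do not determine the exact exponent for $t^\alpha$ equivalence queries, $0<\alpha<1$. The hypotheses in our equivalence queries need not be halfspaces. The final output can always be converted to a member of $\HS_t$ with no further queries.

The question of minimizing equivalence queries is due to Bshouty, Goldman, Hancock and Matar \cite{BGHM96}, who studied it for DNF formulas and other classes. Balc\'azar et al.\ \cite{BDGW94} proved trade-offs for finite automata. Our adversary is of the same general kind as in these works: it hides several points, and a counterexample exposes only one. The difficulty is to hide many points independently in one halfspace with small weights. For this we use a nested construction and Behrend's sets \cite{B46}. The algorithm with two equivalence queries combines Angluin's observation tables \cite{A87} with a pigeonhole argument on partial sums, which is an approximate form of the main lemma of \cite{AAB14}. The algorithm with $2t+1$ equivalence queries uses the refinement of halving from \cite{BGHM96}.

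Section~2 contains the notation and three preliminary lemmas, and Section~3 the lower bounds. In Section~4 we approximate a halfspace by an automaton and study the errors of this automaton. Section~5 gives the two algorithms.

\section{Definitions and Preliminary Results}
We write $[n]=\{1,\ldots,n\}$, and logarithms are to base $2$. An assignment is identified with the set of its ones, and $X+i$ and $X-i$ denote adding and removing an element. The {\it weight} of $x$ is $w(x)=\sum_i w_ix_i$. An assignment is {\it positive} if $f(x)=1$ and {\it negative} otherwise. The set of assignments within Hamming distance $d$ of $x$ is $B(x,d)$.

\subsection{Main Lemma}
All the lower bounds are derived from the following lemma.

\begin{lemma}\label{adv}
Let $\Sigma_1,\ldots,\Sigma_k$ be finite sets of size at least $M$, and let $f_0$ be a Boolean function. Suppose that for each $S=(S_1,\ldots,S_k)\in\Sigma_1\times\cdots\times\Sigma_k$ there is $f_S\in\HS_t$ that differs from $f_0$ exactly at points $p_1(S),\ldots,p_k(S)$, where
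\begin{enumerate}
\item $p_j(S)$ depends only on $S_1,\ldots,S_j$, and
\item $p_j(S)=p_{j'}(S')$ implies $j=j'$ and $S_j=S'_j$.
\end{enumerate}
If a randomized algorithm learns $\HS_t$ with probability at least $1/2$, using at most $k-1$ equivalence queries and $q$ membership queries, then $q\ge M/2-k$.
\end{lemma}
\begin{proof}
Fix the coins of the algorithm and choose $S$ uniformly. Let $f_j$ be $f_0$ with the values at $p_1,\ldots,p_j$ flipped. We run the algorithm, within its query budget, against the following teacher, who keeps a counter $j$ that starts at $0$.

A membership query at $x$ is answered by $f_j(x)$. An equivalence query $h\not\equiv f_j$ is answered by the lexicographically first $x$ with $h(x)\ne f_j(x)$. In both cases we say that $x$ is {\it probed}. An equivalence query $h\equiv f_j$ is answered by $p_{j+1}$, and the counter is increased. Finally, if the output differs from $f_j$, the first point of difference is probed. There are at most $q+k$ probes, and always $j<k$.

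A probe is a {\it hit} if it equals $p_i$ for some $i>j$. The interaction up to a moment with counter $j$ is determined by $S_1,\ldots,S_j$. Conditioned on it, $S_{j+1},\ldots,S_k$ are still uniform. By condition 2, each probe is therefore a hit with probability at most $1/M$.

If there is no hit, all the answers are correct for $f_S$. Moreover the output is not $f_S$, since $f_S$ differs from $f_j$ exactly at $p_{j+1},\ldots,p_k$. A true teacher for $f_S$ can follow this strategy until the first hit and answer correctly from that query on. The algorithm then succeeds with probability at most $(q+k)/M$. Averaging over the coins gives the claim.
\end{proof}

\subsection{Sets without Averages}
The next lemma is Behrend's construction \cite{B46}, in its well-known form for several summands. We include the short proof.

\begin{lemma}\label{beh}
Let $s,r,d$ be positive integers and $N=(2sr)^d$. There is a set $A$ of at least $r^{d-2}/d$ integers in $[N,2N)$ with the following property. If $a\in A$ and a sum of elements of $A$, with repetitions allowed, equals $sa$, then this sum consists of $s$ copies of $a$.
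\end{lemma}
\begin{proof}
The squared Euclidean norm takes at most $dr^2$ values on $\{0,\ldots,r-1\}^d$. Take the vectors $v$ with the most frequent value, and let $A$ consist of the numbers $N+\sum_{i=1}^d v_i(2sr)^{i-1}$. A sum equal to $sa$ has fewer than $2s$ terms, so in base $2sr$ there are no carries. Hence it has exactly $s$ terms, and their vectors $v^{(1)},\ldots,v^{(s)}$ add up to $sv$, where $v$ is the vector of $a$. Then $\sum_j\|v^{(j)}-v\|^2=2s\|v\|^2-2\langle sv,v\rangle=0$.
\end{proof}

\subsection{Separating the Weights}
The following will be used in the last algorithm.

\begin{lemma}\label{sep}
Let $f\in\HS_t$ and $a,b\notin X$, with $f(X+a)=0$ and $f(X+b)=1$. From the values of $f$ on $B(X,3)$ one can find a partition $[n]=L\cup H$ with $a\in L$ and $b\in H$ such that $w_i<w_j$ for all $i\in L$, $j\in H$.
\end{lemma}
\begin{proof}
Call $(i,j)$ {\it certified} if there is $P$ with $i\in P$ and $j\notin P$ such that $P$ is negative, $P-i+j$ is positive, and both lie in $B(X,3)$. This implies $w_i<w_j$. It suffices to show that there is a partition separating $a$ from $b$ in which all of $L\times H$ is certified, since the learner can search for one.

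Let $a'\notin X$ be a heaviest variable with $f(X+a')=0$, and let $b'\notin X$ be a lightest variable with $f(X+b')=1$. Put $Y=X+a'+b'$ and
$$L=\{i\notin X: f(X+i)=0\}\cup\{i\in X: f(Y-i)=1\},\qquad H=[n]\setminus L.$$
Let $i\in L$ and $j\in H$. If neither is in $X$, take $P=X+i$. If both are, take $P=Y-j$. If only $i$ is, take $P=X+a'$, and note that $w(P-i+j)\ge w(Y-i)\ge u$. If only $j$ is, take $P=X+b'+i-j$, and note that $w(P)\le w(Y-j)<u$.
\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{lower}
Let $t\ge3$, $n\ge 2t$, $s\ge1$ and $e\ge 0$ be integers, and put $k=e+1$. Suppose one of the following holds.
\begin{enumerate}
\item $e=1$ and $2s+1\le t$.
\item $4k^3s^2\le t$.
\item $s\ge2$ and $k\le t\cdot 2^{-17\sqrt{\log s\,\log t}}$.
\end{enumerate}
Then every randomized algorithm that learns $\HS_t$ with probability at least $1/2$ and asks at most $e$ equivalence queries needs at least $\frac12(n/t)^s-k$ membership queries.
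\end{theorem}
\begin{proof}
In each case we construct a family as in Lemma~\ref{adv} with $M\ge(n/t)^s$.

\medskip\noindent
{\bf Case 1.} Split the variables into two groups of size at least $\lfloor n/2\rfloor$. Let $S_1$ be any set of $s+1$ variables of the first group, and $S_2$ any set of $s$ variables of the second. Give weight $2s-1$ to the variables in $S_1$, weight $2s+1$ to those in $S_2$, and weight $2s$ to all others. Let $u=s(2s+1)$.

The unique heaviest set of size at most $s$ is $S_2$, of weight $u$. The unique lightest set of size at least $s+1$ is $S_1$, of weight $(s+1)(2s-1)=u-1$. So $f_S$ differs from $f_0=[x_1+\cdots+x_n\ge s+1]$ exactly at $p_1=S_1$ and $p_2=S_2$. Since $\lfloor n/2\rfloor\ge 2s+1$, we can take $M=\binom{\lfloor n/2\rfloor}{s}\ge(n/t)^s$.

\medskip
In the other two cases we set aside $k$ variables $y_1,\ldots,y_k$, called {\it keys}. The remaining variables are {\it ordinary}. We partition them into groups $G_1,\ldots,G_k$ of size at least $\lfloor n/k\rfloor-1$, and $S_j$ ranges over the $s$-subsets of $G_j$. In both cases $2ks\le t$. Thus every group has at least $n/(2k)\ge s$ variables, and we can take $M=(n/(2ks))^s\ge(n/t)^s$.

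\medskip\noindent
{\bf Case 2.} Let $g=2k^2s$ and $D_j=s\sum_{i=1}^j(k+1-i)$, so that $0<D_j<g$. The variables in $S_j$ get weight $g-(k+1-j)$, and the other ordinary variables get weight $g$. The key $y_j$ gets weight $(2k-j)sg+D_j$, and $u=2ksg+1$. All the weights are positive and at most $2ksg=4k^3s^2\le t$.

Let $X$ contain $\ell$ ordinary variables. Their total weight lies in $[\ell g-D_k,\ell g]$.
\begin{itemize}
\item If $X$ has no key, it is positive exactly when $\ell>2ks$.
\item If $X$ has two or more keys, it is positive, since each key weighs more than $ksg$.
\item Let $y_j$ be the only key in $X$. If $\ell<js$ then $w(X)\le 2ksg-g+D_j<u$. Among the sets of at least $js$ ordinary variables, the unique lightest is $S_1\cup\cdots\cup S_j$, of weight $jsg-D_j$. Together with $y_j$ it weighs $u-1$. Every other $X$ with $\ell\ge js$ is therefore positive.
\end{itemize}
So $f_S$ agrees with a function that does not depend on $S$, except at the points $p_j=\{y_j\}\cup S_1\cup\cdots\cup S_j$.

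\medskip\noindent
{\bf Case 3.} We first choose the parameters of Lemma~\ref{beh}. The hypothesis implies $s\le t$, so $\lambda=\sqrt{\log s\,\log t}\ge\log s\ge1$. Let $d=\lceil\lambda/\log s\rceil\le 2\lambda/\log s$, and define $z>0$ by $20s^2(2sz)^d=t$. Then
$$(z/2)^d=\frac{t}{20s^2(4s)^d}\ge\frac{t}{s^{7+3d}}\ge t\,2^{-13\lambda}\ge1.$$
Put $r=\lfloor z\rfloor\ge z/2$. We have $r^2\le t^{2/d}\le 2^{2\lambda}$ and $d\le 2\lambda\le2^{2\lambda}$. Hence $r^{d-2}/d\ge t\,2^{-17\lambda}\ge k$. Lemma~\ref{beh} gives distinct $a_1,\ldots,a_k\in A\subseteq[N,2N)$ with $20s^2N\le t$. Since $k\le N$, we indeed have $2ks\le t$.

Let $g=5s$ and $U=4sN$. The variables in $S_j$ get weight $ga_j+1$, and the other variables of $G_j$ get weight $ga_j$. The key $y_j$ gets weight $g(U-sa_j+1)-s$, and $u=g(U+1)$. All the weights are positive and at most $gU=20s^2N\le t$.

For a set $X$ let $\alpha=\sum_j a_j|X\cap G_j|$ and $\beta=\sum_j|X\cap S_j|$. The ordinary variables of $X$ weigh $g\alpha+\beta$, and $\beta\le\alpha/N$.
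\begin{itemize}
\item If $X$ has no key, it is positive exactly when $\alpha>U$. Indeed, $\alpha\le U$ gives $\beta\le4s<g$.
\item If $X$ has two or more keys, then $w(X)\ge 2(g(U/2+1)-s)\ge u$.
\item If $y_j$ is the only key in $X$, then $w(X)=u+g(\alpha-sa_j)+\beta-s$. If $\alpha>sa_j$, then $X$ is positive. If $\alpha<sa_j$, then $\beta<2s$ and $X$ is negative. If $\alpha=sa_j$, then by Lemma~\ref{beh} the set $X-y_j$ is an $s$-subset of $G_j$, and $X$ is positive exactly when this subset is $S_j$.
\end{itemize}
So $f_S$ agrees with a function that does not depend on $S$, except at the points $p_j=\{y_j\}\cup S_j$.

In all three cases the points $p_j$ satisfy conditions 1 and 2 of Lemma~\ref{adv}.
\end{proof}

For $n\ge t^2$ we have $(n/t)^s\ge n^{s/2}$. The lower bounds in the introduction follow by taking, in the three cases respectively,
$$s=\left\lfloor \frac{t-1}{2}\right\rfloor,\qquad s=\left\lfloor\sqrt{\frac{t}{4k^3}}\right\rfloor,\qquad s=\left\lfloor t^{\epsilon^2/289}\right\rfloor\ \mbox{ when } k\le t^{1-\epsilon}.$$
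Now suppose an algorithm asks at most $C(t)\,n^c$ membership queries and $e(t)$ equivalence queries, where $c\ge 0$ is a constant and $C$ is any function. Taking $s=\lceil c\rceil+2$ in Case 3 and letting $n$ grow gives $e(t)+1>t\cdot2^{-O(\sqrt{\log t})}$.

\section{Automata and Their Errors}
In this section $f\in\HS_t$ is the target, $2\le n$, $1\le t\le n^2$, and $\tau=\lceil\sqrt t\,\rceil$. Note that $\tau\le t\le\tau^2$. We build from membership queries an automaton that is correct on all assignments with a short description. Its errors are of two types, and we show that one error of each type is all the learner needs to see.

\subsection{Tables}
An {\it interval} is a set of consecutive indices. A {\it dictionary} is a set $\D\subseteq\{0,1\}^n$ that contains $0^n$ and $1^n$. A {\it fragment} on an interval $I$ is the restriction to $I$ of a member of $\D$. Thus single bits are fragments, and so are restrictions of fragments to subintervals. A {\it table} consists of a dictionary and a map $\rho$. For each interval $I$ and each word $y$ on $I$ that is a concatenation of two fragments, $\rho(I,y)$ is a fragment on $I$.

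A {\it cut} is a position between two consecutive indices. A set $\Gamma$ of cuts divides $[n]$ into {\it blocks}. The pair $(x,\Gamma)$ is a {\it split assignment} of {\it size} $|\Gamma|$ if the restriction of $x$ to every block is a fragment. The {\it window} of $\gamma\in\Gamma$ is the union $I$ of the two blocks next to $\gamma$. To {\it merge} $\gamma$ is to replace the restriction $x_I$ by $\rho(I,x_I)$ and delete $\gamma$ from $\Gamma$. The result is a split assignment of smaller size. Merges with disjoint windows commute.

A {\it violation} is a split assignment with a marked cut whose merge changes the value of $f$. A table is {\it clean} if it has no violation of size at most $800\tau$.

\begin{lemma}\label{table}
Given at most four assignments, one can construct a clean table of size ${\rm poly}(n)$ whose dictionary contains them. This takes $n^{O(\tau)}$ time and membership queries.
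\end{lemma}
\begin{proof}
For each interval $I$ keep a set $R_I$ of words on $I$ and a set $C_I$ of words on the complement of $I$, both initially empty. The {\it row} of a word $y$ on $I$ is $(f(y,z))_{z\in C_I}$. The members of $R_I$ will have distinct rows. They then have distinct weights, so $|R_I|\le nt+1$. The dictionary consists of $0^n$, $1^n$, the given assignments, and the members of all the sets $R_I$ padded with zeros.

Repeat the following step. If the row of some concatenation $y$ of two fragments on $I$ does not occur in $R_I$, add $y$ to $R_I$. Otherwise, define every $\rho(I,y)$ to be the member of $R_I$ with the same row as $y$, and test all split assignments of size at most $800\tau$. If there is no violation among them, stop. A violation gives $I$, $y$ and $z$ with $f(y,z)\ne f(\rho(I,y),z)$. Add $z$ to $C_I$ and $y$ to $R_I$. The rows remain distinct.

Each step but the last enlarges some $R_I$, so there are ${\rm poly}(n)$ steps and $|\D|\le{\rm poly}(n)$. Each step tests at most $(n|\D|)^{800\tau+1}$ split assignments.
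\end{proof}

A table defines a hypothesis $h$ as follows. Given $x$, start with all $n-1$ cuts and merge them from left to right. The result is a member of $\D$, and $h(x)$ is the value of $f$ at it. At each stage the first block is a fragment, determined by the previous first block and the next bit. So $h$ is computed by an automaton with at most $|\D|$ states in each level.

If $h(x)\ne f(x)$, one of these merges changes the value of $f$. Hence {\it a counterexample to $h$ yields a violation} after at most $n$ membership queries, and {\it if there is no violation then $h\equiv f$}.

\subsection{Critical Violations}
Let $(x,\Gamma)$ be a violation, and number its cuts from left to right. The {\it switches} are the cuts whose number has the same parity as that of the marked cut. There are at least $\lfloor|\Gamma|/2\rfloor$ switches, and their windows are disjoint. The violation is {\it critical} if merging any single switch changes the value of $f$.

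\begin{lemma}\label{crit}
From a violation that is not critical, one can find a smaller violation with $O(n)$ membership queries.
\end{lemma}
\begin{proof}
Let $\gamma$ be the marked cut and $\gamma'$ a switch whose merge does not change $f$. Merging only $\gamma$ and merging only $\gamma'$ give different values of $f$. One of these two values differs from the value obtained by merging both. That split assignment is a violation of size $|\Gamma|-1$.
\end{proof}

The {\it type} of a violation $(x,\Gamma)$ is $f(x)$. The {\it depth} of an assignment $x$ is $u-w(x)$ if $x$ is negative, and $w(x)-u+1$ if it is positive. The {\it gain} of a switch is the increase in weight caused by its merge if the type is $0$, and the decrease if the type is $1$. In a critical violation every gain is at least the depth of $x$, which is at least~$1$.

Replacing $f(x)$ by $1-f(\bar x)$ and complementing all words exchanges the two types. It preserves the weights $w_i$, the depths and the gains. So in proofs we may assume that the type is $0$.

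\begin{lemma}\label{gain}
In a critical violation $(x,\Gamma)$ of a clean table, fewer than $\tau$ switches have gain greater than $\tau$. The depth of $x$ is at most $\tau$.
\end{lemma}
\begin{proof}
Let the type be $0$. Suppose that $\tau$ switches have gain greater than $\tau$, and let $K$ be the union of their windows. Their total gain $G$ exceeds $t$. Let $z^{(j)}$ agree with $x$ on $K$, and have ones in the first $j$ positions outside $K$ and zeros in the rest. Since $z^{(0)}\le x$, there is a largest $j$ for which $z^{(j)}$ is negative.

If $j<n-|K|$, the depth of $z^{(j)}$ is at most $t$. Otherwise $z^{(j)}\ge x$, and its depth is at most that of $x$. In both cases the depth is at most $G$. Split $z^{(j)}$ at the $\tau$ switches, at the ends of their windows, and after its last one outside $K$. This uses at most $3\tau+1$ cuts. Merging the $\tau$ switches one at a time makes the assignment positive. So some step is a violation of size at most $3\tau+1$, a contradiction.

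Since $|\Gamma|>800\tau$, there are at least $400\tau$ switches. One of them has gain at most $\tau$, and this bounds the depth.
\end{proof}

From a critical violation of type $\xi$ of a clean table we record an {\it anchor} of type $\xi$. It consists of the assignment $c$ of the violation, the windows $K_1,\ldots,K_{30\tau}$ of its first $30\tau$ switches, and the assignment $c^*$ obtained by merging these switches. The gain of $K_i$ is the gain of its switch. By Lemma~\ref{gain}, the depth of $c$ is at most $\tau$, and at least $29\tau$ of the sets $K_i$ have gain in $[1,\tau]$. We call these sets {\it small}.

These facts concern only the weights. They remain true when we reorder the variables and build a new table. We say that the anchor is {\it installed} in a table if
\begin{enumerate}
\item $c,c^*\in\D$,
\item each of $Z_0=\{i:c_i=0\}$ and $Z_1=\{i:c_i=1\}$ is a union of at most two intervals, and
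\item each $K_i$ is a union of at most four intervals.
\end{enumerate}

\subsection{One Anchor of Each Type Suffices}
The next lemma is where the exponent $\sqrt t$ arises. The pigeonhole principle lets us exchange parts of two assignments while changing the weight by at most about $t/\tau$. A supply of $\tau$ switches can correct an error of $\tau$.

\begin{lemma}\label{desc}
Suppose an anchor of type $\xi$ is installed in a clean table. From a critical violation $(x,\Gamma)$ of type $\xi$, one can find a smaller violation in $n^{O(\tau)}$ time and membership queries.
\end{lemma}
\begin{proof}
Let $\xi=0$. Both $c$ and $x$ are negative and of depth at most $\tau$, so $|w(c)-w(x)|<\tau$. For $P\subseteq[n]$ put
$$\mu(P)=\sum_{i\in P,\ x_i\ne c_i}w_i,\qquad \Delta(P)=\sum_{i\in P}w_i(c_i-x_i)=\mu(P\cap Z_1)-\mu(P\cap Z_0).$$
Overwriting $x$ by $c$ on $P$ adds $\Delta(P)$ to the weight. Overwriting $c$ by $x$ on $P$ subtracts it.

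\medskip\noindent
{\bf Slices.} The violation has at least $400\tau$ switches, and at most three of their windows meet both $Z_0$ and $Z_1$. So one of these two sets, call it $Z$, contains the windows of $180\tau$ switches. From now on we consider only these switches and their windows. Let $Z'=[n]\setminus Z$.

Divide $Z$ into $20\tau$ consecutive parts, each containing nine windows. Divide $Z'$ into $20\tau$ consecutive, possibly empty, parts as follows. For $j<20\tau$, the first $j$ parts form the longest initial segment of $Z'$ whose $\mu$-value is at most that of the first $j$ parts of $Z$. The {\it slice} $T_j$ is the union of the $j$th parts of $Z$ and $Z'$. Since all $w_i\le t$ and $|\mu(Z)-\mu(Z')|<\tau\le t$, we have
\begin{equation}\label{bal}
|\Delta(T_1\cup\cdots\cup T_j)|\le t\quad\mbox{for all }j.
\end{equation}
Any run of consecutive slices is a union of at most four intervals.

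Group the slices into five {\it batches} of $4\tau$ consecutive slices. The batches divide $[n]$ into at most $20$ intervals, with at most $19$ borders between them. At most $19$ of the disjoint sets $K_i$ contain both sides of a border. Each of the others meets at most four batches. Thus at least $29\tau-19\ge10\tau$ small sets miss some batch, and there is a batch $\cal B$ that is disjoint from $2\tau$ small sets. Renumber these as $K_1,\ldots,K_{2\tau}$, with gains
$$\tau\ge\kappa_1\ge\cdots\ge\kappa_{2\tau}\ge1.$$
The other four batches contain $144\tau$ windows.

\medskip\noindent
{\bf Pieces.} We remove from $\cal B$ disjoint {\it pieces} $P_1,P_2,\ldots$ with $|\Delta(P_j)|\le\tau$. Each piece is a nonempty run of slices that are consecutive among those not yet removed. We stop when a piece has $\Delta\le0$, or when at least $\tau$ slices have been removed.

To see that the next piece exists, consider the partial sums of $\Delta$ along the remaining slices of $\cal B$. There are at least $3\tau+2$ of them, including the empty sum. Each earlier piece lies entirely on one side of any remaining slice. So each of these sums is an original partial sum along $\cal B$, minus the $\Delta$-values of some earlier pieces. There are fewer than $\tau$ earlier pieces, each with $\Delta\in[1,\tau]$. By (\ref{bal}), the sums lie in a range of length at most $2t+\tau^2\le3\tau^2$. Two of them differ by at most $\tau$, and the slices between them form the next piece.

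\medskip\noindent
{\bf Case I.} {\it Some piece $P$ has $-\tau\le\Delta(P)\le0$.} Let $z$ be $x$ overwritten by $c$ on $P$. Then $z$ is negative and has depth at most $2\tau$. For each slice in $P$, add to $\Gamma$ the at most eight cuts at the ends of its maximal intervals, and delete its nine switches. Each new block lies either inside $P$, where $z$ agrees with $c\in\D$, or inside an old block, where $z$ agrees with $x$. So we have a split assignment of size less than $|\Gamma|$.

The $144\tau$ windows outside $\cal B$ keep their contents and their two blocks. Merging their switches one at a time raises the weight by at least $144\tau$. One of these steps is a violation of size less than $|\Gamma|$.

\medskip\noindent
{\bf Case II.} {\it All pieces $P_1,\ldots,P_r$ have $1\le\Delta(P_j)\le\tau$, and together they contain at least $\tau$ slices.} Let $\delta_j$ be the depth of the negative assignment obtained by overwriting $c$ by $x$ on $P_1\cup\cdots\cup P_j$. Then $\delta_j\le(j+1)\tau$ and $\delta_{j+1}\le\delta_j+\tau$.

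Let $G=\kappa_1+\cdots+\kappa_{2\tau}$, and note that $G\ge2\tau\ge\delta_1$. Take the largest $j\le r$ with $\delta_j\le G$, and the least $i$ with $\kappa_1+\cdots+\kappa_i\ge\delta_j$. Let $z$ agree with $x$ on $P_1\cup\cdots\cup P_j$, with $c^*$ on $K_1\cup\cdots\cup K_{i-1}$, and with $c$ elsewhere. Then $z$ is negative and has depth at most $\kappa_i$.

We claim that $P_1\cup\cdots\cup P_j$ contains at least $\kappa_i$ windows. If $j=r$, it contains at least $9\tau$. If $j<r$, then $G<\delta_j+\tau\le(j+2)\tau$. Therefore
$$2\tau-i\le\kappa_{i+1}+\cdots+\kappa_{2\tau}\le G-\delta_j<\tau,$$
and so $i>\tau$. It follows that $\tau\kappa_i\le G<(j+2)\tau$, that is, $\kappa_i\le j+1\le9j$. The $j$ pieces contain at least $9j$ windows, which proves the claim.

Add to $\Gamma$ the cuts at the ends of the maximal intervals of the slices in $\cal B$ and of $K_1,\ldots,K_{2\tau}$. There are at most $48\tau$ of them. Delete the $144\tau$ switches outside $\cal B$. On each new block, $z$ agrees with $c$, or with $c^*$, or with $x$. In the last case the block lies inside $\cal B$ and hence inside an old block. So again we have a split assignment of size less than $|\Gamma|$.

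The windows in $P_1\cup\cdots\cup P_j$ have the same contents and the same two blocks as in $(x,\Gamma)$. Merging their switches one at a time raises the weight by at least $\kappa_i$. One of these steps is a violation of size less than $|\Gamma|$.

\medskip\noindent
{\bf Finding the violation.} The construction uses the unknown weights, but its outcome has a short description. Given $(x,\Gamma)$ and the anchor, it is determined by the $180\tau$ switches, the ends of the intervals of the slices, the case, the batch, the sets $K_1,\ldots,K_{2\tau}$, and the list of overwritten slices and sets. This amounts to $O(\tau)$ numbers in $[n]$. Try all the possibilities. For each one that gives a split assignment of size less than $|\Gamma|$, carry out the merges and query $f$ before and after each of them.
\end{proof}

\section{The Algorithms}
We first match the lower bound for a constant number of equivalence queries.

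\begin{theorem}\label{two}
For $n\ge2$ and $t\ge 1$, there is a deterministic algorithm that learns $\HS_t$ with at most two equivalence queries and $n^{O(\sqrt t)}$ membership queries. It runs in time $n^{O(\sqrt t)}$, and its hypotheses and output are automata.
\end{theorem}
\begin{proof}
If $t>n^2$, query all $2^n\le n^{\sqrt t}$ assignments. Otherwise, start with no anchors and repeat the following.
\begin{enumerate}
\item By Lemma~\ref{table}, build a new clean table whose dictionary contains $c$ and $c^*$ for every recorded anchor. Let $h$ be its hypothesis.
\item If anchors of both types have been recorded, output $h$.
\item Ask an equivalence query with $h$. If $h\equiv f$, output $h$. Otherwise obtain a violation from the counterexample.
\item As long as the violation is not critical, or is critical and has the type of a recorded anchor, replace it by a smaller one using Lemma~\ref{crit} or Lemma~\ref{desc}.
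\item The violation is now critical and of a new type. Record an anchor from it. Reorder the variables so that those with $c_i=1$ come first, keeping the relative order within each of the two groups.
\end{enumerate}
Step 4 ends after at most $n$ replacements, since the size decreases. Each execution of step 5 adds a new type, so steps 3--5 are executed at most twice.

A reordering turns every interval into a union of at most two intervals. Right after an anchor is recorded and the variables are reordered, its sets $Z_0,Z_1$ are intervals and each $K_i$ is a union of at most two intervals. At most one more reordering follows. Thus every recorded anchor is installed in every later table, and the use of Lemma~\ref{desc} is justified.

Suppose the algorithm stops in step 2 and the table has a violation. A violation of least size is critical by Lemma~\ref{crit}. An anchor of its type is installed, so Lemma~\ref{desc} gives a smaller one, a contradiction. Hence there is no violation, and $h\equiv f$. The bounds on time and queries follow from the lemmas.
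\end{proof}

To obtain weights and a threshold, one can run the algorithm of \cite{AAB14} on the output $h$. This takes time $n^{O(t)}$ and no queries to $f$.

Finally we show that the bound $t\cdot2^{-O(\sqrt{\log t})}$ of Section~3 is tight up to a factor $t^{o(1)}$. Here we count only queries and make no claim about the running time.

\begin{theorem}\label{linear}
There is a deterministic algorithm that learns $\HS_t$ with at most $2t+1$ equivalence queries and ${\rm poly}(n,t)$ membership queries.
\end{theorem}
\begin{proof}
Fix a representation $(w,u)$ of $f$ with $0\le u\le nt+1$. The algorithm keeps an ordered partition $C_1,\ldots,C_r$ of the variables, in which every variable is strictly lighter than all variables of later classes. Initially $r=1$. Since $r\le t+1$, the partition is refined at most $t$ times. Let $\bar w_i$ be the average weight in the class of $i$, and let $\bar f=[\sum_i\bar w_ix_i\ge u]$.

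We first describe how to {\it test} an assignment $x$. For $\theta\in[0,1)$, let $x^\theta$ be obtained from $x$ by a cyclic shift of $\lfloor\theta|C_j|\rfloor$ places within each class $C_j$. There are at most $n$ distinct assignments $x^\theta$, one of which is $x$, and we query them all. The mean of $w(x^\theta)$ over $\theta$ is $\sum_i\bar w_ix_i$. So if all the answers agree, we have learned that $\bar f(x)=f(x)$ and we know this value.

Otherwise we have a positive and a negative assignment with the same number of ones in each class. Pass from one to the other by at most $n$ exchanges within classes, querying along the way. This gives $X$ and two variables $a,b\notin X$ of the same class with $f(X+a)=0$ and $f(X+b)=1$. Lemma~\ref{sep} then refines the partition. Thus a test costs $O(n^3)$ membership queries, and it either refines the partition or finds $\bar f(x)=f(x)$.

Put $N=nt+2$. Let $V$ initially be the set of all pairs $(v,u')$, where $v\in\{0,\ldots,t\}^n$ is nondecreasing and $0\le u'\le nt+1$. Then $|V|\le(n+1)^tN\le N^{t+1}$. Each pair makes a {\it prediction} for $\bar f$: assign the first $|C_1|$ entries of $v$ to $C_1$, the next $|C_2|$ to $C_2$, and so on, average within the classes, and use the threshold $u'$. The pair consisting of the sorted vector $w$ and of $u$ predicts $\bar f$ correctly for every partition that occurs. Repeat the following.
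\begin{enumerate}
\item If there is an $x$ at which each of the two values is predicted by at least $|V|/N$ pairs, test $x$.
\item Otherwise, ask an equivalence query with the majority prediction. Stop if it is correct, and otherwise test the counterexample $x$.
\end{enumerate}
After a test that does not refine the partition, delete from $V$ all the pairs that predicted $\bar f(x)$ wrongly. The correct pair is never deleted.

At most $t$ tests refine the partition. Any other test in step 1 multiplies $|V|$ by at most $1-1/N$, so there are $O(Nt\log N)$ of them. Any other test in step 2 leaves fewer than $|V|/N$ pairs, because the majority was wrong at $x$. This happens at most $t$ times. Including the last, successful one, there are at most $2t+1$ equivalence queries.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAB14} H. Abasi, A. Z. Abdi and N. H. Bshouty. Learning Boolean halfspaces with small weights from membership queries. ALT 2014, LNAI 8776, 96--110. arXiv:1405.1535.

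\bibitem{AAB99} E. Abboud, N. Agha, N. H. Bshouty, N. Radwan and F. Saleh. Learning threshold functions with small weights using membership queries. COLT 1999, 318--322.

\bibitem{A87} D. Angluin. Learning regular sets from queries and counterexamples. Information and Computation 75 (1987), 87--106.

\bibitem{A88} D. Angluin. Queries and concept learning. Machine Learning 2 (1988), 319--342.

\bibitem{BDGW94} J. L. Balc\'azar, J. D\'{\i}az, R. Gavald\`a and O. Watanabe. The query complexity of learning DFA. New Generation Computing 12 (1994), 337--358.

\bibitem{B46} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. Proc. Nat. Acad. Sci. USA 32 (1946), 331--332.

\bibitem{BGHM96} N. H. Bshouty, S. A. Goldman, T. R. Hancock and S. Matar. Asking questions to minimize errors. Journal of Computer and System Sciences 52 (1996), 268--286. Preliminary version in COLT 1993.

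\bibitem{L88} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2 (1988), 285--318.

\bibitem{MT94} W. Maass and G. Tur\'an. How fast can a threshold gate learn? In Computational Learning Theory and Natural Learning Systems, Vol.~I, MIT Press, 1994, 381--414.

\end{thebibliography}

\end{document}
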